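# Strength & Worst-Case Optimality of Parabolic Relaxations for Quadratically Coupled MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göß, Burlacu, and Martin relax Mixed-Integer Nonlinear Programming (MINLP) problems by quadratic underestimators from a lookup table. We determine the strength of such cuts in combination with Shor's semidefinite relaxation. The problems considered minimize a quadratic function plus bounded, lower semicontinuous functions of disjoint blocks of variables, over compact and possibly discrete domains.

For scalar blocks, the gap is at most $1-2/\pi$ times a width that depends only on the quadratic form and the variable ranges. This extends theorems of Nesterov and Ye to arbitrary separable nonlinearities.

For blocks of any fixed dimension, we associate with every instance a family of *lifts* that keep its nonlinear functions and eigenvalue bounds. Under the Unique Games Conjecture, closing any fixed part of the instance's gap on these lifts is NP-hard. If also $\mathrm P\ne\mathrm{NP}$, then no polynomial-time dual bound has a smaller worst-case gap than the parabolic one on any class closed under lifts.

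For least-squares couplings of norm at most one and any finite library of functions, optimality follows from $\mathrm P\neq\mathrm{NP}$ alone. In this case we give a formula for the approximation threshold and a rounding that attains it.

*Key words:* mixed-integer nonlinear programming, quadratic cuts, semidefinite programming, hardness of approximation.

## 1. Introduction

The subject of this article is the MINLP problem

$$
\operatorname{opt}(\mathcal I):=\min\ F(x):=\frac1n\Big(q(x)+\sum_{j=1}^n f_j(x_j)\Big)\quad\text{s.t.}\quad x_j\in D_j,\ \ j\in[n], \tag{1}
$$

where $q(x)=x^{\mathsf T}Qx+c^{\mathsf T}x+c_0$ and $Q$ is symmetric. The blocks $x_j$ have a fixed dimension $d$. Each $D_j\subset\mathbb R^d$ is nonempty and compact, and it includes any integrality restrictions. Each $f_j:D_j\to\mathbb R$ is bounded and lower semicontinuous. The factor $1/n$ makes instances $\mathcal I$ of different sizes comparable.

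For $d=1$, problem (1) covers box-constrained and binary quadratic programming, bounded integer least squares, and bounded regression with non-convex penalties. For larger $d$, it covers the penalized form of any bounded MINLP with linear objective whose constraints are continuous and involve at most $d$ variables each. Every constraint then receives its own copies of its variables, and $q$ penalizes disagreement between copies.

Göß, Burlacu, and Martin [6] underestimate nonlinear functions by paraboloids, which are computed once and stored in a lookup table. Their aim is to make methods for quadratic programs available to MINLP, and they suggest viewing the paraboloids as cuts. Experiments in [5, 6] support the approach. Two basic questions remain open. Do the guarantees of quadratic programming survive the passage to general nonlinear functions? And is degree two the right place to stop, or would richer underestimators give better bounds at polynomial cost?

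The classical guarantees are Nesterov's $\pi/2$ theorem [13] and Ye's $4/7$-approximation [22]. They concern quadratic objectives with constraints on the squares of the variables. Relaxations built on the convex hull of $\{(x,x^2):x\in D_j\}$ are used for mixed-integer quadratic programs in [4], and related quadratic cuts in [14]. Sums of separable and quadratic polynomials are studied in [1].

The second question leads to hardness of approximation. Raghavendra [16] showed that, under the Unique Games Conjecture (UGC) [8], one semidefinite program is optimal for every finite constraint satisfaction problem. That program has a vector for each value of each variable and a joint distribution for each constraint, so it is stronger than the relaxation studied here. Optimality of simpler relaxations is known for particular objectives. Examples are the Grothendieck problem [17] and kernel clustering [10] under the UGC, and several norm problems without it [3, 7]. A proof of the UGC has recently been announced [15]. We have not verified it and keep the conjecture as an explicit hypothesis where it is used.

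Section 2 introduces the relaxation and bounds its gap. Section 3 proves its optimality on lifts, and Section 4 determines the exact threshold for least-squares couplings. Section 5 concludes. The lemmata are proved in Appendix A.

### 1.1. Contribution

Let $\operatorname{par}(\mathcal I)$ be the value of Shor's relaxation [20] with all parabolic cuts. Finite lookup tables approximate this value (Lemma 2.2). We prove three main results.

1. For $d=1$, the gap obeys a bound with constant $1-2/\pi$ that involves neither the functions $f_j$ nor the linear term (Theorem 2.4). Ye's $4/7$-approximation extends to this entire class (Corollary 2.5).
2. The value $\operatorname{par}(\mathcal I)$ equals the infimum of the optimal values of the lifts of $\mathcal I$. Under the UGC, for every rational instance with a gap, it is NP-hard to decide whether a lift has value near $\operatorname{par}(\mathcal I)$ or at least nearly $\operatorname{opt}(\mathcal I)$ (Theorem 3.2).
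3. For $q(x)=\|Ax-b\|^2$ with $\|A\|\le1$ and any finite library of functions, we determine the exact NP-hardness threshold without the UGC. The parabolic bound attains it, as does one proximal gradient step from a Gaussian sample (Theorem 4.1).

The techniques have precursors. The rounding in Section 2 preserves marginals, as in [18], and its analysis uses the decomposition of Rietz [19], see also [2]. The reduction in Section 3 follows the pattern of [9, 17]. Section 4 uses the subspace construction of [3, 7] and the forward-backward envelope [21].

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{L^2}$ the root mean square norm of a random vector. The blocks of a matrix $S$ are $S_{ij}$.

A *paraboloid* is a polynomial $p(x)=x^{\mathsf T}Ax+b^{\mathsf T}x+\gamma$, and its linearization is $p[m,S]=\langle A,S\rangle+b^{\mathsf T}m+\gamma$. For $d=1$ this is the notion of [6]. For $d>1$ we also allow bivariate terms, unlike [6].

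A *library* is a set of pairs $(f,D)$ as above. In complexity statements the library is fixed, and the input consists of a rational $q$ and a library element for each block. Rounding procedures are analyzed in exact arithmetic.

## 2. Parabolic Relaxation – Semidefinite Approach

### 2.1. The Model

We define

$$
\begin{aligned}
\operatorname{par}(\mathcal I):=\min\ \ &\tfrac1n\Big(q[m,S]+\sum_j y_j\Big)\\
\text{s.t.}\ \ &p[m_j,S_{jj}]\le y_j\le\sup f_j&&\text{for all } j \text{ and all paraboloids } p\le f_j\text{ on }D_j,\\
&S\succeq mm^{\mathsf T}.
\end{aligned}\tag{2}
$$

Taking $m=x$ and $S=xx^{\mathsf T}$ shows that $\operatorname{par}\le\operatorname{opt}$. The cuts have a probabilistic meaning.

**Lemma 2.1.** *The constraints of (2) for block $j$ describe the compact set*
$$K_j=\operatorname{conv}\{(x,xx^{\mathsf T},y):x\in D_j,\ f_j(x)\le y\le\sup f_j\}.$$
*In particular, for every feasible point there are finitely supported random vectors $X_j\in D_j$ with*
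$$\mathbb EX_j=m_j,\qquad \mathbb EX_jX_j^{\mathsf T}=S_{jj},\qquad \mathbb Ef_j(X_j)\le y_j. \tag{3}$$

A solution thus provides a distribution for each block and a covariance matrix $\Sigma=S-mm^{\mathsf T}$. There need not be a joint distribution consistent with both. We repeatedly use the factorization

$$\Sigma_{ij}=\Sigma_{ii}^{1/2}C_{ij}\Sigma_{jj}^{1/2},\qquad C\succeq0,\qquad C_{jj}=I. \tag{4}$$

To obtain $C$, multiply $\Sigma$ on both sides by the pseudo-inverses of the $\Sigma_{jj}^{1/2}$, and then increase the diagonal blocks to the identity.

### 2.2. Lookup Tables

A *table* $T$ stores, for each library element, finitely many linear inequalities that are valid for its set $K_j$. Using them in place of the block constraints of (2) gives a bound $\operatorname{par}_T\le\operatorname{par}$.

The pointwise accuracy required in [6] does not ensure that these bounds are close. For $f=0$ on $[-1,1]$, the parabolas $-(x-t)^2$ with $t$ on a fine grid approximate $f$ well. At $(m,S)=(0,1)$, however, all their linearizations are at most $-1$. Suitable tables nevertheless exist.

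**Lemma 2.2.** *Let $\varepsilon>0$.*

*(a) If $f$ is $L$-Lipschitz on $[a,b]$, with $L>0$ and $a<b$, there is a table consisting of the cut $(x-a)(x-b)\le0$ and at most $\lceil 3L(b-a)/(2\varepsilon)\rceil$ parabolas below $f$, with the following property. Whenever all blocks of an instance use such tables, $\operatorname{par}-\operatorname{par}_T\le\varepsilon$.*

*(b) Every finite library has a table such that all instances over it satisfy*
$$\operatorname{par}-\operatorname{par}_T\le\varepsilon\big(1+\|Q\|+\|c\|/\sqrt n\big),$$
*and $\operatorname{par}_T$ is computable to any prescribed accuracy in polynomial time.*

The table in (a) has the same order of size as the one in [6, Theorem 2.1]. It is obtained from a single convex hull in $\mathbb R^3$.

### 2.3. A Gap Bound for Arbitrary Nonlinearities

In this subsection, $d=1$. Let $r_j=(\max D_j-\min D_j)/2$. We assume $r_j>0$, since otherwise $x_j$ is a constant. The *width* of the instance is

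$$\Delta=\min\Big\{\frac1n\sum_j(\beta_j-\alpha_j)r_j^2:\ \operatorname{Diag}(\alpha)\preceq Q\preceq\operatorname{Diag}(\beta)\Big\}.$$

If all domains lie in $[-1,1]$, then $\Delta\le\lambda_{\max}(Q)-\lambda_{\min}(Q)$.

We round as follows. Take an optimal solution of (2), and sample $G\sim N(0,C)$ with $C$ from (4). Put $X_j=\phi_j(G_j)$, where $\phi_j$ is the nondecreasing step function that gives $X_j$ the distribution in (3). The nonlinear terms then lose nothing in expectation. The loss in the quadratic term is controlled by the next inequality.

**Lemma 2.3.** *Let $t=\sqrt{2/\pi}$, let $G$ be standard normal, and let $\phi$ be nondecreasing with finitely many values in an interval of length $2r$. If $\sigma$ is the standard deviation of $\phi(G)$ and $\kappa=\mathbb E[G\phi(G)]$, then*
$$0\le\sigma-t\kappa\le(1-t^2)\,r.$$

**Theorem 2.4 (Gap).** *For $d=1$, the rounded point $X$ is feasible and*
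$$\operatorname{opt}(\mathcal I)\le\mathbb EF(X)\le\operatorname{par}(\mathcal I)+\Big(1-\frac2\pi\Big)\Delta .$$

*Proof.* Let $\alpha,\beta$ attain $\Delta$, and set $B=Q-\operatorname{Diag}(\alpha)$. Then $0\preceq B\preceq\operatorname{Diag}(\beta-\alpha)$. For a random vector $Y$, write $\|Y\|_B^2=\mathbb E\,Y^{\mathsf T}BY$.

Let $\sigma_j,\kappa_j$ be the quantities of Lemma 2.3 for $\phi_j$, and put $Z_j=\sigma_jG_j$. The vector $Z$ has covariance $\Sigma$. The vector $X$ has mean $m$ and the same variances as $Z$. Hence (3) gives
$$n\big(\mathbb EF(X)-\operatorname{par}\big)\le\|X-m\|_B^2-\|Z\|_B^2. \tag{5}$$

Decompose $X-m=tZ+W+R$, where
$$W_j=(\kappa_j-t\sigma_j)G_j,\qquad R_j=X_j-m_j-\kappa_jG_j .$$
We have $\mathbb E[R_jG_i]=C_{ij}\,\mathbb E[R_jG_j]=0$ for all $i,j$. The triangle and Cauchy–Schwarz inequalities therefore yield
$$\|X-m\|_B^2=\|tZ+W\|_B^2+\|R\|_B^2\le\|Z\|_B^2+\frac{\|W\|_B^2}{1-t^2}+\|R\|_B^2 .$$
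Thus the right-hand side of (5) is at most
$$\sum_j(\beta_j-\alpha_j)\Big(\frac{(\kappa_j-t\sigma_j)^2}{1-t^2}+\sigma_j^2-\kappa_j^2\Big)=\sum_j(\beta_j-\alpha_j)\frac{(\sigma_j-t\kappa_j)^2}{1-t^2}.$$
By Lemma 2.3, this is at most $(1-t^2)\,n\Delta$. ∎

Linear cuts do not achieve this constant. Take $D_j=\{\pm1\}$, $f_j=0$, and $q=\sum_{j\ge2}x_j^2$. Convex envelopes give the bound $0$, even after the best uniform eigenvalue shift, whereas $\operatorname{opt}=\Delta=1-1/n$.

**Corollary 2.5.** *Let $d=1$ and let $F_{\max}$ be the supremum of $F$ on the feasible set. Rounding two semidefinite programs yields a feasible random point $\hat X$ with*
$$\mathbb EF(\hat X)-\operatorname{opt}\le\Big(\frac\pi2-1\Big)(F_{\max}-\operatorname{opt})\le\frac47\,(F_{\max}-\operatorname{opt}).$$

*Proof.* Let $\tilde Q=\operatorname{Diag}(r)Q\operatorname{Diag}(r)$. By semidefinite duality, $n\Delta$ is the difference between the maximum and the minimum of $\langle\tilde Q,C\rangle$ over correlation matrices $C$.

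A vector $s\in\{\pm1\}^n$ selects an endpoint of each $D_j$. At the resulting point, $nF$ equals $s^{\mathsf T}\tilde Qs$ plus an affine function of $s$. Apply Theorem 2.4 to the objectives $\pm s^{\mathsf T}\tilde Qs$ on $\{\pm1\}^n$, both of width $\Delta$. Multiply each result by an independent uniform sign, which cancels the linear part in expectation. This gives feasible points $X^-,X^+$ with
$$\mathbb EF(X^+)-\mathbb EF(X^-)\ge\Delta-2(1-2/\pi)\Delta .$$

Consequently $\mathbb EF(X^-)\le F_{\max}-(4/\pi-1)\Delta$. Theorem 2.4 also gives $\mathbb EF(X)\le\operatorname{opt}+(1-2/\pi)\Delta$. Averaging these two inequalities with weights $\pi/2-1$ and $2-\pi/2$ eliminates $\Delta$. Let $\hat X$ be the better of $X^-$ and $X$. ∎

## 3. Optimality of the Parabolic Bound – Lifts

On a single instance, the parabolic bound can of course be improved. For $F=x_1x_2$ on $[0,1]^2$, it equals $-1/8$, while one McCormick inequality gives the optimal value $0$. We show that no polynomial-time method achieves such an improvement on all lifts of the instance, under the stated complexity assumptions.

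### 3.1. Lifts of an Instance

A *mixing matrix* of order $N$ is a matrix $P=(P_{ij})_{i,j\in[n]}$ with $N\times N$ blocks such that
$$P\succeq0,\qquad P_{jj}=I,\qquad P_{ij}\mathbf 1=\mathbf 1 .$$
The *lift* $\mathcal I^P$ has $nN$ blocks $x_{ja}\in D_j$, $a\in[N]$, each carrying the function $f_j$. Its coupling is
$$q^P(x)=\sum_{i,j}\sum_{a,b}(P_{ij})_{ab}\,x_{ia}^{\mathsf T}Q_{ij}x_{jb}+\sum_{j,a}c_j^{\mathsf T}x_{ja}+Nc_0 ,$$
and we denote its objective by $F^P$. If all $P_{ij}=I$, the lift consists of $N$ disjoint copies of $\mathcal I$. In general, it changes only the way in which copies of different blocks interact.

**Lemma 3.1.** *For every instance $\mathcal I$ and mixing matrix $P$, the following hold.*

*(a) The eigenvalues of the quadratic part of $q^P$ lie in $[\lambda_{\min}(Q),\lambda_{\max}(Q)]$. If $q\ge0$ everywhere, then $q^P\ge0$ everywhere.*

*(b) $\operatorname{par}(\mathcal I)\le\operatorname{par}(\mathcal I^P)$.*

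*(c) $\operatorname{par}(\mathcal I)$ is the infimum of $\operatorname{opt}(\mathcal I^{P'})$ over all rational mixing matrices $P'$.*

### 3.2. Hardness of Closing the Gap

We need one hypothesis and one known theorem.

*Unique Games.* An instance is a bipartite multigraph with sides $\mathcal U,\mathcal W$, regular on $\mathcal W$, with a permutation $\pi_{uw}$ of $[R]$ on each edge. A labeling $\lambda$ satisfies the edge if $\lambda(w)=\pi_{uw}(\lambda(u))$. The UGC states that for every $\gamma>0$ there is an $R$ for which the following two cases are NP-hard to distinguish: some labeling satisfies at least a fraction $1-\gamma$ of the edges, or none satisfies more than a fraction $\gamma$. See [8], and [11] for the regularity.

*Invariance.* Give $\Omega=[M]$ the uniform measure and fix an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{M-1}$ of its functions. Every $g:\Omega^R\to\mathbb R$ has an expansion
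$$g(\omega)=\sum_\sigma\hat g(\sigma)\prod_r\chi_{\sigma_r}(\omega_r).$$
Let $|\sigma|$ count the nonzero entries of $\sigma$. The noise operator $T_\rho$ resamples each coordinate with probability $1-\rho$, which multiplies $\hat g(\sigma)$ by $\rho^{|\sigma|}$.

The influence $\operatorname{Inf}^k_r(g)$ is the sum of $\hat g(\sigma)^2$ over all $\sigma$ with $\sigma_r\ne0$ and $|\sigma|\le k$. It is convex in $g$. For $[0,1]$-valued $g$, each influence is at most $1$ and their sum is at most $k$.

A *Gaussian version* of $g$ arises by replacing the $\chi_a(\omega_r)$, $a\geq1$, with independent standard normal variables. This substitution is an $L^2$-isometry. The invariance principle of [12, Section 3] gives the following.

> For all $M$, $\rho\in(0,1)$, and $\eta'>0$, there are $k$ and $\tau>0$, independent of $R$, with this property. If $g:\Omega^R\to[0,1]$ satisfies $\operatorname{Inf}_r^k(g)\le\tau$ for all $r$, then a Gaussian version $H$ of $T_\rho g$ satisfies $\mathbb E\operatorname{dist}(H,[0,1])^2\le\eta'$.

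**Theorem 3.2 (Hardness on lifts).** *Assume the UGC. Fix any instance $\mathcal I$ with rational $q$, and let $0<2\delta<\operatorname{opt}(\mathcal I)-\operatorname{par}(\mathcal I)$. Given a rational mixing matrix $P$, it is NP-hard to distinguish*
$$\operatorname{opt}(\mathcal I^P)\le\operatorname{par}(\mathcal I)+\delta\qquad\text{from}\qquad\operatorname{opt}(\mathcal I^P)\ge\operatorname{opt}(\mathcal I)-\delta .$$

*Proof.* **Step 1: a multi-affine objective.** Let $\tilde f_j(x)=f_j(x)+x^{\mathsf T}Q_{jj}x+c_j^{\mathsf T}x$. Let $\mathcal G_j\subset\mathbb R^{d+1}$ be the closed convex hull of its graph, and put $\mathcal G=\prod_j\mathcal G_j$. For $z_j=(x_j,y_j)$, define
$$\Phi(z)=\frac1n\Big(c_0+\sum_{i\ne j}x_i^{\mathsf T}Q_{ij}x_j+\sum_jy_j\Big).$$
This function is affine in each $z_j$ and equals $F$ on the product of the graphs. Hence $\Phi\ge\operatorname{opt}(\mathcal I)$ on $\mathcal G$.

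Let $B$ bound the norm on $\mathcal G$. Since $\Phi$ is quadratic, there is a constant $L$, depending only on $\mathcal I$, such that
$$|\mathbb E\Phi(H)-\mathbb E\Phi(H')|\le L\|H-H'\|_{L^2}\quad\text{whenever }\|H\|_{L^2},\|H'\|_{L^2}\le B. \tag{6}$$

**Step 2: the reduction.** By Lemma 3.1(c), fix a rational mixing matrix $P^0$, of order $M$, and a solution of $\mathcal I^{P^0}$ with value at most $\operatorname{par}(\mathcal I)+\delta/2$. Appending the values of the $\tilde f_j$, we regard this solution as a map $z^0:\Omega\to\mathcal G$, where $\Omega=[M]$. Fix a rational $\rho\in(0,1)$ with $2BL(1-\rho)\le\delta/4$. The constant $\gamma$ is chosen last.

Given a Unique Games instance, we index the copies of each block by $\mathcal W\times\Omega^R$. Below, $u$ is the $\mathcal U$-endpoint of a uniform edge, and $w\sim u$ is the other endpoint of a uniform edge at $u$. For a function $g$ on $\mathcal W\times\Omega^R$, put
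$$(E_ug)(\omega)=\mathbb E_{w\sim u}\,g(w,\omega\circ\pi_{uw}^{-1}),\qquad A_u=T_\rho E_u .$$
With adjoints taken for the uniform probability measures, define
$$P_{jj}=I,\qquad P_{ij}=\mathbb E_u\,A_u^*\,(P^0_{ij})^{\otimes R}A_u\quad(i\ne j).$$

Writing $P^0_{ij}=V_i^{\mathsf T}V_j$ shows that the second formula, applied to all pairs $i,j$, defines a positive semidefinite matrix. Its diagonal blocks are $\mathbb E_uA_u^*A_u\preceq I$, by Jensen's inequality and regularity. Hence $P\succeq0$. Moreover, $A_u\mathbf 1=\mathbf 1$ and $\mathbb E_uA_u^*\mathbf 1=\mathbf 1$, so $P_{ij}\mathbf 1=\mathbf 1$. Thus $P$ is a rational mixing matrix, computable in polynomial time.

**Step 3: the value of a solution.** Take centered, jointly Gaussian variables $G_{j,a,r}$, $1\le a<M$, that are independent for different $r$ and satisfy
$$\mathbb E\,G_{i,a,r}G_{j,b,r}=\langle\chi_a,P^0_{ij}\chi_b\rangle .$$
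They exist because $P^0\succeq0$. For fixed $j$ they are independent and standard, so they define a Gaussian version $g^{(j)}$ of any function $g$ on $\Omega^R$. Since $P^0_{ij}$ and its transpose fix $\chi_0$, expanding in the basis gives
$$\mathbb E\,g^{(i)}h^{(j)}=\langle g,(P^0_{ij})^{\otimes R}h\rangle .$$

Regard a feasible point $x$ of $\mathcal I^P$ as a map $z:\mathcal W\times\Omega^R\to\mathcal G$, with $z_j=(x_j,\tilde f_j(x_j))$. Let $H_u$ have the blocks $H_{u,j}=(A_uz_j)^{(j)}$. The definition of $P$ and the last identity show that
$$F^P(x)=\mathbb E_u\,\mathbb E\,\Phi(H_u). \tag{7}$$
The operator $A_u$ is an average, so $A_uz$ takes values in $\mathcal G$. Hence $\|H_u\|_{L^2}\le B$.

**Step 4: completeness.** Suppose that $\lambda$ violates at most a fraction $\gamma$ of the edges, and let $\gamma_u$ be the violated fraction at $u$. Set $z(w,\omega)=z^0(\omega_{\lambda(w)})$. Then $A_uz$ is within distance $2B(\gamma_u+1-\rho)$ of the map $\omega\mapsto z^0(\omega_{\lambda(u)})$.

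For the Gaussian version of the latter map, $\mathbb E\Phi$ is the value of $z^0$ in $\mathcal I^{P^0}$. By (6) and (7),
$$\operatorname{opt}(\mathcal I^P)\le\operatorname{par}(\mathcal I)+\delta/2+2BL(\gamma+1-\rho).$$
This is at most $\operatorname{par}(\mathcal I)+\delta$ once $2BL\gamma\le\delta/4$.

**Step 5: soundness.** Suppose that no labeling satisfies more than a fraction $\gamma$ of the edges, and consider any feasible point of $\mathcal I^P$.

Fix $\eta>0$ with $2L\sqrt n\,\eta\le\delta/2$. Choose polytopes $\Pi_j\supseteq\mathcal G_j$ within distance $\eta$ of $\mathcal G_j$. Write $\Pi_j=\{z_j:0\le\ell(z_j)\le1\text{ for all }\ell\in\mathcal L_j\}$, where $\mathcal L_j$ is a finite set of affine functions, and let $\Lambda=\sum_j|\mathcal L_j|$. Hoffman's error bound gives a constant $C'$ such that
$$\operatorname{dist}(z_j,\Pi_j)^2\le C'\sum_{\ell\in\mathcal L_j}\operatorname{dist}(\ell(z_j),[0,1])^2\qquad\text{for all }z_j\in\mathbb R^{d+1}.$$
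Take $k,\tau$ from the invariance principle with $\eta'=\eta^2/(C'\Lambda)$.

Call $u$ *good* if $\operatorname{Inf}^k_r(E_u(\ell\circ z_j))\le\tau$ for all $r$, $j$, and $\ell\in\mathcal L_j$. The variable $\ell(H_{u,j})$ is a Gaussian version of $T_\rho E_u(\ell\circ z_j)$. For good $u$, it follows that
$$\|\operatorname{dist}(H_{u,j},\mathcal G_j)\|_{L^2}\le2\eta .$$
Comparing $H_u$ with its projection onto $\mathcal G$ in (6) yields $\mathbb E\Phi(H_u)\ge\operatorname{opt}(\mathcal I)-\delta/2$. For all other $u$, comparison with any point of $\mathcal G$ yields $\mathbb E\Phi(H_u)\ge\operatorname{opt}(\mathcal I)-2BL$.

It remains to bound the probability that $u$ is not good. Label such a vertex by a coordinate $r$ that violates the condition. For each $w$, list all coordinates with influence at least $\tau/2$ on some function $\ell\circ z_j(w,\cdot)$. This list has at most $2k\Lambda/\tau$ entries. Label $w$ by a random entry, and label all remaining vertices arbitrarily.

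By convexity of influences, $\pi_{uw}(r)$ is listed for at least a fraction $\tau/2$ of the edges at $u$. Hence
$$\gamma\ge\Pr[u\text{ is not good}]\cdot\frac{\tau^2}{4k\Lambda}.$$
The constants $k,\tau,\Lambda$ do not depend on $\gamma$ or $R$. For small $\gamma$, we thus have $2BL\Pr[u\text{ is not good}]\le\delta/2$. Now (7) gives $F^P(x)\ge\operatorname{opt}(\mathcal I)-\delta$. ∎

**Corollary 3.3 (Optimality).** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$. Let $\mathcal C$ be a class of rational instances closed under rational lifts. Let $\mathcal A$ be a polynomial-time algorithm that returns a lower bound on $\operatorname{opt}$ throughout $\mathcal C$. Then, for every $\mathcal I\in\mathcal C$ and $\delta>0$, some lift $\mathcal J$ of $\mathcal I$ satisfies*
$$\operatorname{opt}(\mathcal J)\ge\operatorname{opt}(\mathcal I)-\delta,\qquad \mathcal A(\mathcal J)\le\operatorname{par}(\mathcal I)+\delta\le\operatorname{par}(\mathcal J)+\delta .$$
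*In particular, $\sup_{\mathcal C}(\operatorname{opt}-\mathcal A)\ge\sup_{\mathcal C}(\operatorname{opt}-\operatorname{par})$.*

*Proof.* If $\mathcal I$ has no gap, take $\mathcal J=\mathcal I$. Otherwise, decrease $\delta$ until Theorem 3.2 applies. If no such lift existed, comparing $\mathcal A$ with a rational number slightly below $\operatorname{par}(\mathcal I)+\delta$ would solve the problem of that theorem for $\delta/2$. The comparison with $\operatorname{par}(\mathcal J)$ is Lemma 3.1(b). ∎

The algorithm $\mathcal A$ may use cuts of any degree, hierarchies, or branching, provided that it runs in polynomial time. Conversely, if the library is finite and $\|Q\|$ and $\|c\|/\sqrt n$ are bounded on $\mathcal C$, one fixed table comes within $\varepsilon$ of the optimal worst-case gap, by Lemma 2.2.

**Remark 3.4.** Lifts preserve the library, eigenvalue bounds, and nonnegativity of $q$. They also preserve $k$-colorability of the graph of interacting blocks, and hence bilinear structure. Any combination of these conditions defines a class covered by Corollary 3.3. Lifts do not preserve sparsity, low rank, or the signs of the entries of $Q$. The corollary makes no claim about classes defined by those properties.

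## 4. Exact Threshold for Least-Squares Couplings

Fix a finite library $\mathcal F$. Let $\mathcal S(\mathcal F)$ be the class of instances over $\mathcal F$ with $q\ge0$ everywhere and $Q\preceq I$. Equivalently, $q(x)=\|Ax-b\|^2$ with $\|A\|\le1$. A coupling with eigenvalues in $(\alpha,\beta]$ takes this form after moving $\alpha\|x_j\|^2$ into $f_j$, scaling, and adding a constant.

### 4.1. Threshold & Rounding

Let $v_0$ be the smallest value taken by a function in $\mathcal F$. For $(f,D)\in\mathcal F$, define the Moreau envelope
$$e_f(u)=\min_{x\in D}\ f(x)+\|x-u\|^2 .$$
It is continuous and at least $v_0$.

A *profile* consists of numbers $a,b\ge0$ and a list $(f_i,Y_i)_{i\in[k]}$. Here $f_i$ is a library function, and $Y_i$ is a finitely supported random vector in $\mathbb R^d$ with mean $\mu_i$ and covariance $\Sigma_i$. With $G\sim N(0,I_d)$, put
$$
\begin{aligned}
\operatorname{cost}&=a+b+\frac1k\sum_i\mathbb E\,e_{f_i}(Y_i),\\
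\operatorname{gauss}(t)&=a+bt^2+\frac1k\sum_i\mathbb E\,e_{f_i}\big(\mu_i+t\,\Sigma_i^{1/2}G\big).
\end{aligned}
$$
The function $\operatorname{gauss}$ is continuous and either constant or coercive, so it has a minimum. Define
$$\Gamma(v)=\sup\Big\{\min_{t\ge0}\operatorname{gauss}(t):\ \text{profiles with }\operatorname{cost}\le v\Big\}. \tag{8}$$

Up to additive constants, $e_f(u)$ lies between $\|u\|^2/2$ and $2\|u\|^2$. Hence $\Gamma$ is finite, as the choice $t=0$ shows. It is also nondecreasing. Two profiles can be given equal length by repetition. Concatenating them and averaging their numbers $a,b$ shows that $\Gamma$ is midpoint concave. Therefore $\Gamma$ is continuous on $(v_0,\infty)$.

**Algorithm 1** (Gaussian Sample – Proximal Step)

*Input:* an instance in $\mathcal S(\mathcal F)$ and a scale $t\ge0$.

1. Solve (2), obtaining $m$ and $\Sigma=S-mm^{\mathsf T}$.
2. Sample $Z_t\sim N(m,t^2\Sigma)$.
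3. Compute $u(Z_t)$, where $u(z)=z-\frac12\nabla q(z)$.
4. For each $j$, return a minimizer $\hat x_j\in D_j$ of $f_j(x_j)+\|x_j-u_j(Z_t)\|^2$.

**Theorem 4.1 (Exact threshold).** *Fix a finite library $\mathcal F$, a value $v>v_0$, and $\delta>0$. On $\mathcal S(\mathcal F)$, the following hold.*

*(a) If $\operatorname{par}\le v$, then Algorithm 1 achieves $\mathbb EF(\hat x)\le\Gamma(v)$ for some $t$. In particular, $\operatorname{opt}\le\Gamma(v)$.*

*(b) The bound $\operatorname{par}_T$ of one fixed table distinguishes $\operatorname{opt}\le v$ from $\operatorname{opt}\ge\Gamma(v)+\delta$ in polynomial time.*

*(c) If $\Gamma(v)-\delta>v$, it is NP-hard to distinguish $\operatorname{opt}\le v$ from $\operatorname{opt}\ge\Gamma(v)-\delta$.*

### 4.2. Validity & Tightness

Part (c) uses the following lemma, which is implicit in [3, 7].

**Lemma 4.2.** *For all $\tau,\Theta,\eta>0$ there is an $R$ such that, given a finite set $V$ and a rational subspace $\mathcal H\subseteq(\mathbb R^R)^V$, the following cases are NP-hard to distinguish.*

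- *Yes: for some $\theta\in\mathcal H$, every block $\theta_w$, $w\in V$, is a standard unit vector.*
- *No: every $\theta\in\mathcal H$ has at most $\eta|V|$ blocks with $\|\theta_w\|_\infty\ge\tau$ and $\|\theta_w\|\le\Theta$.*

*Proof of Theorem 4.1.* **(a)** Let $h(z)=q(z)-\frac14\|\nabla q(z)\|^2$. Since $Q\preceq I$, all $x,z$ satisfy
$$q(x)\le q(z)+\nabla q(z)^{\mathsf T}(x-z)+\|x-z\|^2=h(z)+\|x-u(z)\|^2. \tag{9}$$
Taking $x=u(z)$ shows that the quadratic function $h$ is nonnegative. Hence $\mathbb Eh(Z_t)=n(a+bt^2)$ for some $a,b\ge0$. By (9),
$$\mathbb EF(\hat x)\le a+bt^2+\frac1n\sum_j\mathbb E\,e_{f_j}(u_j(Z_t)). \tag{10}$$

We construct a profile for which the right-hand side is $\operatorname{gauss}(t)$. Write $Z$ for the sample at $t=1$, and $Z_j$ for its blocks. Gaussian regression gives $u_j(Z)=L_j(Z_j)+N_j$, where $L_j$ is affine and $N_j$ is centered and independent of $Z_j$.

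Take $X_j$ from (3). Let $N_j'$ be centered, finitely supported, and independent of $X_j$, with the covariance of $N_j$. Set $Y_j=L_j(X_j)+N_j'$. Then $(X_j,Y_j)$ and $(Z_j,u_j(Z))$ have the same first and second moments.

Since $u$ is affine, the right-hand side of (10) is $\operatorname{gauss}(t)$ for the profile $a,b,(f_j,Y_j)_{j\in[n]}$. Furthermore,
$$\mathbb E\,e_{f_j}(Y_j)\le\mathbb Ef_j(X_j)+\mathbb E\|X_j-Y_j\|^2\le y_j+\mathbb E\|Z_j-u_j(Z)\|^2 .$$
Sum over $j$ and use the identity $h(Z)+\|Z-u(Z)\|^2=q(Z)$. This gives
$$\operatorname{cost}\le\frac1n\Big(\mathbb Eq(Z)+\sum_jy_j\Big)=\operatorname{par}\le v .$$
The claim follows from (8).

**(b)** Take the table of Lemma 2.2(b) for some $\varepsilon\le1$. Compute $\operatorname{par}_T$ within $\varepsilon$, and accept if the result is at most a fixed rational number in $[v+\varepsilon,v+2\varepsilon]$. Every instance with $\operatorname{opt}\le v$ is accepted.

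If an instance is accepted, its table solution satisfies $\|m\|^2=O(n)$ and $q(m)\le q[m,S]=O(n)$. The constants depend only on $\mathcal F$ and $v$. From $h(m)\ge0$ we obtain $\|Qm+c/2\|^2\le q(m)$, so $\|c\|=O(\sqrt n)$. Lemma 2.2(b) now gives $\operatorname{par}\le v+O(\varepsilon)$. For small $\varepsilon$, part (a) and the continuity of $\Gamma$ imply $\operatorname{opt}<\Gamma(v)+\delta$.

**(c)** By continuity of $\Gamma$, there is a profile with
$$\operatorname{cost}<v,\qquad s:=\min_t\operatorname{gauss}(t)>\Gamma(v)-\delta/3 .$$
Increase $b$ slightly so that $b>0$. The minimizing $t$ then stays bounded under small perturbations, and both strict inequalities persist. We may therefore assume that $a,b$ are rational and that each $Y_i$ is a map from a uniform space $\Omega=[M]$ to $\mathbb Q^d$.

For $\vartheta\in\mathbb R^R$ and $\omega\in\Omega^R$, define
$$
\begin{aligned}
U_{i,\omega}(\vartheta)&=\mu_i+\sum_r\vartheta_r\big(Y_i(\omega_r)-\mu_i\big),\\
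\Psi(\vartheta)&=a+b\|\vartheta\|^2+\frac1k\sum_i\mathbb E_\omega\, e_{f_i}(U_{i,\omega}(\vartheta)).
\end{aligned}
$$
At a standard unit vector, $\Psi$ equals the cost. Also, $\Psi(\vartheta)\ge v_0+b\|\vartheta\|^2$. Hence there is a $\Theta>0$, independent of $R$, such that $\Psi(\vartheta)\ge s$ whenever $\|\vartheta\|>\Theta$.

We claim that there is a $\tau>0$, independent of $R$, such that
$$\|\vartheta\|\le\Theta\ \text{ and }\ \|\vartheta\|_\infty<\tau\quad\Longrightarrow\quad\Psi(\vartheta)\ge s-\delta/3. \tag{11}$$
Otherwise, there are counterexamples with $\|\vartheta\|_\infty\to0$ and $\|\vartheta\|\to t$ for some $t$. By the Lindeberg central limit theorem, $U_{i,\omega}(\vartheta)$ converges in distribution to $\mu_i+t\Sigma_i^{1/2}G$. Since $e_{f_i}$ is continuous and bounded below, $\liminf\Psi(\vartheta)\ge\operatorname{gauss}(t)\ge s$. This is a contradiction.

Choose $\eta>0$ with $\eta(s-v_0)\le\delta/3$, and take $(V,\mathcal H)$ from Lemma 4.2. Create one block with function $f_i$ for every triple $(w,i,\omega)\in V\times[k]\times\Omega^R$, so that $n=|V|kM^R$. Let
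$$q(x)=\min_{\theta\in\mathcal H}\Big\{\sum_{w,i,\omega}\|x_{w,i,\omega}-U_{i,\omega}(\theta_w)\|^2+na+\frac{nb}{|V|}\|\theta\|^2\Big\}.$$
This is a nonnegative rational quadratic function, computable in polynomial time by linear algebra. The function $q(x)-\|x\|^2$ is a minimum of affine functions, so $Q\preceq I$. The instance thus belongs to $\mathcal S(\mathcal F)$.

Minimizing over $x$ first gives
$$\operatorname{opt}=\min_{\theta\in\mathcal H}\ \frac1{|V|}\sum_{w\in V}\Psi(\theta_w).$$
In the Yes case, this is at most the cost, which is below $v$. In the No case, the choice of $\Theta$ and (11) show that all but a fraction $\eta$ of the terms are at least $s-\delta/3$. The remaining terms are at least $v_0$. Therefore $\operatorname{opt}\ge s-2\delta/3>\Gamma(v)-\delta$. ∎

**Remark 4.3.** For $f=0$ on $\{\pm1\}$, we have $e_f(u)=(|u|-1)^2$. A uniform sign $Y$ with $a=b=0$ has cost $0$ and $\min_t\operatorname{gauss}(t)=1-2/\pi$. All instances in this class have $\Delta\le1$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time dual bound improves the constant in Theorem 2.4. This special case is essentially the hardness of the little Grothendieck problem [3].

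## 5. Conclusion & Future Work

For problem (1) with scalar blocks, parabolic cuts carry the classical semidefinite guarantees over to arbitrary separable nonlinearities. For blocks of any fixed dimension, they give the best worst-case dual bound available in polynomial time, unless $\mathrm P=\mathrm{NP}$. This holds for least-squares couplings over a finite library without further hypotheses, and for all classes closed under lifts under the UGC.

The results also suggest a design criterion for lookup tables. A table should be accurate on all pairs of first and second moments, as well as on the graph of the function. For univariate Lipschitz functions, this does not increase the order of the size bound.

Our statements concern worst cases, so stronger relaxations can still pay off on particular or sparse instances. Constraints that link several blocks enter only through a penalty. Rounding guarantees under exact linking constraints remain open, as does a computational evaluation of the tables from Lemma 2.2.

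## Appendix A. Proofs of the Lemmata

### A.1. Proof of Lemma 2.1

The set $K_j$ is the convex hull of a compact set, so it is compact. Extending it upward in $y$ gives the epigraph of a proper closed convex function of $(m_j,S_{jj})$. This function is the supremum of its affine minorants, which are exactly the linearizations of the paraboloids below $f_j$. Intersecting the epigraph with $y\le\sup f_j$ recovers $K_j$. The weights of a convex combination provide the distribution in (3). ∎

### A.2. Proof of Lemma 2.2

**(a)** Let $k=\max\{2,\lceil3L(b-a)/(2\varepsilon)\rceil\}$, $h=(b-a)/k$, and $t_i=a+ih$. The points $(t_i,t_i^2)$, $0\le i\le k$, are the vertices of a convex polygon. The lower convex hull of the points $(t_i,t_i^2,f(t_i))$ subdivides this polygon. Refine the subdivision into $k-1$ triangles.

Each triangle gives a parabola $\tilde p$ that interpolates $f$ at three grid points and is at most $f$ at all grid points. Its leading coefficient is a second divided difference, so it has absolute value at most $L/h$. On a grid cell, $\tilde p$ thus differs from its linear interpolant by at most $Lh/4$. The function $f$ differs from its own by at most $Lh/2$. Hence $p=\tilde p-\frac34Lh$ lies below $f$. These parabolas form the table.

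The additional cut and $S_{jj}\ge m_j^2$ confine $(m_j,S_{jj})$ to the convex hull of the arc $\{(x,x^2):x\in[a,b]\}$. There are two cases.

- The point lies in a triangle. It is then the moment pair of a variable $X$ on the three corresponding grid points, where $\tilde p=f$.
- The point lies between the arc and the chord of one cell. It is then the moment pair of a finitely supported variable $X$ on that cell. The triangle containing the chord satisfies $\tilde p\ge f-\frac34Lh$ on the cell.

In both cases, $y_j\ge p[m_j,S_{jj}]\ge\mathbb Ef(X)-\frac32Lh\ge\mathbb Ef(X)-\varepsilon$. Replacing each $y_j$ by $\mathbb Ef(X)$ gives a feasible point of (2) and increases the objective by at most $\varepsilon$.

**(b)** For each library element, take a rational polytope that contains $K_j$ in its interior and lies within distance $\eta\le1$ of it. The resulting semidefinite program is bounded and contains a known ball of inverse polynomial radius. The ellipsoid method therefore applies.

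Let $(m,S,y)$ be feasible for this program. Choose $(m_j',S_j',y_j')\in K_j$ within distance $\eta$ of $(m_j,S_{jj},y_j)$. With $G\sim N(0,C)$ from (4), put
$$Z_j=m_j+\Sigma_{jj}^{1/2}G_j,\qquad Z_j'=m_j'+(S_j'-m_j'm_j'^{\mathsf T})^{1/2}G_j .$$
The moments of $Z$ are $(m,S)$. The moments of $Z'$, together with $y'$, are feasible for (2).

The matrix square root is uniformly continuous on bounded sets. Hence $\|Z-Z'\|_{L^2}\le\eta'\sqrt n$, where $\eta'$ depends only on $\eta$ and the library, and tends to zero with $\eta$. Also, $\|Z+Z'\|_{L^2}=O(\sqrt n)$. Applying the Cauchy–Schwarz inequality to
$$q(Z')-q(Z)=(Z'-Z)^{\mathsf T}\big(Q(Z+Z')+c\big)$$
proves the bound for small $\eta$. ∎

### A.3. Proof of Lemma 2.3

The lower bound follows from $\kappa\le\sigma$. For the upper bound, translate and scale so that $\phi$ takes values in $[-1,1]$. Then $\phi$ is a convex combination of the constants $\pm1$ and of functions $\operatorname{sign}(\cdot+a)$. The quantity $\sigma-t\kappa$ is convex in $\phi$ and vanishes on constants. It therefore suffices to treat $\phi=\operatorname{sign}(\cdot+a)$.

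Let $\mu=\mathbb E\phi(G)\in(-1,1)$. Then
$$\sigma=\sqrt{1-\mu^2},\qquad\kappa=te^{-a^2/2}=\frac{d\mu}{da}.$$
It follows that $d\kappa/d\mu=-a$ and $d^2\kappa/d\mu^2=-1/\kappa$. Hence
$$\frac{d^2}{d\mu^2}(\sigma-t\kappa)=-\sigma^{-3}+e^{a^2/2}.$$

The number $\mu^2$ is the standard Gaussian measure of the square $[-|a|,|a|]^2$. This square contains the disc of radius $|a|$, whose measure is $1-e^{-a^2/2}$. Therefore $\sigma^3\le\sigma^2\le e^{-a^2/2}$, and $\sigma-t\kappa$ is concave in $\mu$. It is also even in $\mu$. Its maximum is thus attained at $\mu=0$ and equals $1-t^2$. ∎

### A.4. Proof of Lemma 3.1

Write $P$ as the Gram matrix of vectors $v_{ja}$. For fixed $j$, these vectors are orthonormal. Since $\mathbf 1^{\mathsf T}P_{ij}\mathbf 1=N$, the unit vector $e=N^{-1/2}\sum_av_{ja}$ does not depend on $j$.

For any $x\in\mathbb R^{dnN}$, stack the matrices $Z_j=N^{-1/2}\sum_ax_{ja}v_{ja}^{\mathsf T}$ into a matrix $Z$. Put $m(x)=Ze$ and $S(x)=ZZ^{\mathsf T}$. Then $S(x)\succeq m(x)m(x)^{\mathsf T}$, and
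$$m_j(x)=\frac1N\sum_ax_{ja},\qquad S_{jj}(x)=\frac1N\sum_ax_{ja}x_{ja}^{\mathsf T},\qquad q^P(x)=N\,q[m(x),S(x)]. \tag{12}$$

**(a)** The quadratic part of $q^P$ is $N\langle Q,S(x)\rangle$, and $N\operatorname{tr}S(x)=\|x\|^2$. This gives the eigenvalue bounds. Moreover, $q[m(x),S(x)]$ is the expectation of $q$ under a Gaussian distribution, so it is nonnegative if $q$ is.

**(b)** Given a feasible point of (2) for $\mathcal I^P$, let $x$ be Gaussian with its moments. Take $m=\mathbb Em(x)$, $S=\mathbb ES(x)$, and $y_j=\frac1N\sum_ay_{ja}$. Then $S\succeq mm^{\mathsf T}$. By (12) and the convexity of $K_j$, this point is feasible in (2) for $\mathcal I$ and has the same value.

**(c)** By (b), the infimum is at least $\operatorname{par}(\mathcal I)$. For the converse, take an optimal solution of (2), with distributions as in (3) and $C$ as in (4).

For $N>d$, choose $d\times N$ matrices $\Xi_j$ whose columns lie in the support of $X_j$, with frequencies converging to its probabilities as $N\to\infty$. Let $m_j^N$ and $\Sigma_j^N$ be the empirical mean and covariance of these columns. The polar decomposition gives
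$$N^{-1/2}(\Xi_j-m_j^N\mathbf 1^{\mathsf T})=(\Sigma^N_j)^{1/2}O_j,$$
where the rows of $O_j$ are orthonormal and orthogonal to $\mathbf 1$. Set $P_{jj}=I$ and
$$P_{ij}=\tfrac1N\mathbf 1\mathbf 1^{\mathsf T}+O_i^{\mathsf T}C_{ij}O_j\qquad(i\ne j).$$
Applied to all pairs, this formula defines a positive semidefinite matrix whose diagonal blocks are projections. Hence $P$ is a mixing matrix. For $i\ne j$,
$$\tfrac1N\,\Xi_iP_{ij}\Xi_j^{\mathsf T}=m_i^N(m_j^N)^{\mathsf T}+(\Sigma_i^N)^{1/2}C_{ij}(\Sigma_j^N)^{1/2}\longrightarrow S_{ij}.$$
The columns of the $\Xi_j$ thus form solutions of lifts whose values converge to $\operatorname{par}(\mathcal I)$.

Finally, the mixing matrices of order $N$ form a convex subset of the rational affine space defined by symmetry, $P_{jj}=I$, and $P_{ij}\mathbf 1=\mathbf 1$. The matrix with off-diagonal blocks $\frac1N\mathbf 1\mathbf 1^{\mathsf T}$ is an interior point within this space. Rational mixing matrices are therefore dense, and $\operatorname{opt}(\mathcal I^P)$ is continuous in $P$. ∎

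### A.5. Proof of Lemma 4.2

We follow the argument of [3, Section 3]. A Smooth Label Cover instance is a regular graph $(V,E)$ with a map $\pi_{ew}:[R]\to[R']$ for each edge $e$ and endpoint $w$. A labeling $\lambda$ satisfies $e=ww'$ if $\pi_{ew}(\lambda(w))=\pi_{ew'}(\lambda(w'))$.

We use the following result of [7], in the form of [3, Theorem 2.1]. For all $\zeta,\gamma>0$ there are $R,R'$, and an integer $p$ depending only on $\zeta$, for which two cases are NP-hard to distinguish: all edges can be satisfied, or every labeling satisfies less than a fraction $\zeta$. This remains true for instances with the following properties.

- All preimages $\pi_{ew}^{-1}(l)$ have at most $p$ elements.
- For every $w$ and $r\ne r'$, at most a fraction $\gamma$ of the edges at $w$ have $\pi_{ew}(r)=\pi_{ew}(r')$.
- Every set of at least $\eta|V|$ vertices spans at least a fraction $\eta^2/2$ of the edges.

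Set $\zeta=\frac{\eta^2}{4}\big(\frac{\tau^2}{4\Theta^2}\big)^2$ and then $\gamma=\frac{\eta^2}4\big(\frac{\tau^2}{16p^2\Theta^2}\big)^2$. Define $\mathcal H$ by
$$\sum_{r\in\pi_{ew}^{-1}(l)}\theta_{w,r}=\sum_{r\in\pi_{ew'}^{-1}(l)}\theta_{w',r}\qquad\text{for all }e=ww',\ l\in[R']. \tag{13}$$
A labeling that satisfies all edges gives the Yes case.

Suppose now that, for some $\theta\in\mathcal H$, the set $V_0$ of blocks with $\|\theta_w\|_\infty\ge\tau$ and $\|\theta_w\|\le\Theta$ has more than $\eta|V|$ elements. For $w\in V_0$, let
$$A_w=\{r:|\theta_{w,r}|\ge\tau/2\},\qquad B_w=\{r:|\theta_{w,r}|\ge\tau/(4p)\}.$$
Then $|A_w|\le4\Theta^2/\tau^2$ and $|B_w|\le16p^2\Theta^2/\tau^2$. By the last two properties and a union bound, at least a fraction $\eta^2/4$ of all edges lie within $V_0$ and have both maps injective on the respective sets $B_w$.

Consider such an edge $e=ww'$. Choose $r$ with $|\theta_{w,r}|\ge\tau$, and let $l=\pi_{ew}(r)$. The left side of (13) has absolute value at least $3\tau/4$. On the right side, at most one index belongs to $B_{w'}$, and the other indices contribute at most $\tau/4$. Hence some element of $A_{w'}$ maps to $l$.

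Independent uniform labels from the sets $A_w$ therefore satisfy at least a fraction $\zeta$ of all edges in expectation. This is impossible in the second case of Smooth Label Cover, which thus gives the No case. ∎
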